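# The spectral bias of BayesCG under the Krylov prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Krylov prior, the posterior covariances of the Bayesian Conjugate Gradient method (BayesCG) reproduce the $A$-norm error of CG exactly. We determine how they behave in other norms. The posteriors always shift uncertainty from the small eigenvalues of $A$ to the large ones. For condition number $\kappa$, the worst-case discrepancy in the squared $A^s$-norm has order $\kappa^{|1-s|}$ for $s>1/2$, order $\sqrt\kappa/\log\kappa$ for $s=1/2$, and order $\sqrt\kappa$ for every $s<1/2$. In particular, the squared Euclidean error lies between the trace of the covariance and $\sqrt\kappa$ times this trace. Wishart matrices attain the upper bound to within a factor of two. So does, in the worst case, every prior that reproduces the CG iterates and their $A$-norm errors. The main tool is a sharp inequality between the inverse of a tridiagonal matrix and its diagonal.

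## 1. Introduction

BayesCG [4] is a probabilistic solver for linear systems
$$Ax_*=b \tag{1.1}$$
whose matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite. After $m$ iterations it returns a Gaussian distribution that describes what is still unknown about $x_*$. Reid, Ipsen, Cockayne and Oates [12] constructed a *Krylov prior* whose posteriors $\mathcal N(x_m,\Gamma_m)$ are centered at the iterates of the Conjugate Gradient method (CG) and satisfy
$$\operatorname{trace}(A\Gamma_m)=\|x_*-x_m\|_A^2. \tag{1.2}$$

Samples from these posteriors are meant for later stages of a computational pipeline, and those stages need not measure errors in the $A$-norm. Identity (1.2) fixes the total amount of uncertainty but not its distribution over the eigenvectors of $A$. We therefore ask: *where in the spectrum does the Krylov posterior put its uncertainty, and how wrong can it be in other norms?*

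The closest earlier work is [13]. It tests calibration in the $A$-norm and in the seminorm induced by $\Gamma_m^\dagger$, and finds low-rank Krylov posteriors to be slightly *optimistic*, that is, too narrow. Vyas, Hegde and Cockayne [16] observe in simulations that the posteriors are too narrow for a linear functional, and they obtain calibration by shifting and randomizing the mean. The calibration theory in [9] covers affine iterations, which excludes CG.

In numerical linear algebra, Hestenes and Stiefel [10] showed that CG search directions have positive inner products. This implies that the Krylov posterior is optimistic in the Euclidean norm, but not by how much. Their error identities underlie the estimators in [15]. Chen and Persson [3] determined the sharp factor by which CG can lose to the best Krylov approximation in the Euclidean norm. For squared norms that factor has order $\kappa$, as large as norm equivalence permits. The discrepancy studied here turns out to be much smaller.

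### 1.1. Contributions and outline

We determine the direction and the worst-case size of the bias of Krylov posteriors. No bound depends on the dimension or on the iteration.

1. **Direction (section 2).** Below every spectral threshold the posterior understates the energy of the error, and above it the posterior overstates it (Theorem 2.3).
2. **Size (section 3).** For every operator monotone weight we give the worst case in closed form, up to a factor of two (Theorem 3.3). We find its order for all powers of $A$ (Theorem 3.6), and its value for individual eigenvectors up to an additive one (Theorem 3.7).
3. **Sharpness (section 4).** Explicit matrices supply the lower bounds. They also show that no other BayesCG prior with CG means removes the bias (Theorem 4.6).

Two longer proofs are in Appendix A, and the results we quote are collected in Appendix B.

### 1.2. Notation

Fix $0<\mu<L$ and $\kappa\equiv L/\mu$. A system (1.1) of any order, with an initial guess $x_0\ne x_*$, is *admissible* if the eigenvalues of $A$ lie in $[\mu,L]$. The error is $e_m\equiv x_*-x_m$, and $c_j$ is the $j$th canonical vector.

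The Loewner order is $\preceq$, and $\operatorname{Diag}(H)$ is the diagonal part of $H$. A *Jacobi matrix* is symmetric positive definite and tridiagonal, with negative elements next to the diagonal. All statements are in exact arithmetic.

## 2. Krylov posteriors in weighted norms

We recall the Krylov posteriors (section 2.1), express them through a Jacobi matrix (section 2.2), and determine the direction of their bias (section 2.3).

### 2.1. Review of Krylov posteriors

Starting from $v_1=r_0=b-Ax_0$, CG computes
$$x_i=x_{i-1}+\gamma_iv_i,\qquad r_i=r_{i-1}-\gamma_iAv_i,\qquad v_{i+1}=r_i+\delta_iv_i, \tag{2.1}$$
where $\gamma_i=\|r_{i-1}\|_2^2/\|v_i\|_A^2$ and $\delta_i=\|r_i\|_2^2/\|r_{i-1}\|_2^2$. It terminates with $x_K=x_*$, where $K$ is the grade of $r_0$ with respect to $A$. The residuals are orthogonal. The columns $\tilde v_i\equiv v_i/\|v_i\|_A$ of $V\in\mathbb R^{n\times K}$ are $A$-orthonormal and span an invariant subspace of $A$.

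A *general Krylov prior* has covariance $\sum_{i}\psi_i\tilde v_i\tilde v_i^T$ with $\psi_i>0$. Its posteriors have means $x_m$ and covariances $\sum_{i>m}\psi_i\tilde v_i\tilde v_i^T$ [12, Theorem 3.3]. *The* Krylov prior is the choice $\psi_i=\phi_i\equiv\gamma_i\|r_{i-1}\|_2^2$. In terms of the CG steps $\Delta_i\equiv x_i-x_{i-1}=\sqrt{\phi_i}\,\tilde v_i$,
$$e_m=\sum_{i=m+1}^K\Delta_i,\qquad \Gamma_m=\sum_{i=m+1}^K\Delta_i\Delta_i^T. \tag{2.2}$$

**Definition 2.1.** For a weight $g:[\mu,L]\to\mathbb R$, the *true error* and the *posterior spread* are
$$E_m(g)\equiv e_m^TA\,g(A)\,e_m,\qquad S_m(g)\equiv\operatorname{trace}\big(A\,g(A)\,\Gamma_m\big).$$
For $g>0$, the *miscalibration factor* $M(g)$ is the supremum of
$$\max\{E_m(g)/S_m(g),\ S_m(g)/E_m(g)\}$$
over all admissible systems and all $0\le m<K$.

If $g>0$ and $X\sim\mathcal N(x_m,\Gamma_m)$, then $S_m(g)=\mathbb E\|X-x_m\|_{Ag(A)}^2$. The weight $g(\lambda)=\lambda^{s-1}$ gives the $A^s$-norm. Thus $s=0$ is the Euclidean error, $s=1$ the energy error, and $s=2$ the residual. From (1.2) and norm equivalence follows
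$$M(\lambda^{s-1})\le\kappa^{|1-s|}. \tag{2.3}$$

### 2.2. Reduction to a Jacobi matrix

Let $Q$ have the orthonormal columns $r_{i-1}/\|r_{i-1}\|_2$, $1\le i\le K$. Since $A\Delta_i=r_{i-1}-r_i$, we have $AV=QB$, where $B$ is lower bidiagonal with
$$B_{ii}=\gamma_i^{-1/2},\qquad B_{i+1,i}=-(\delta_i/\gamma_i)^{1/2}. \tag{2.4}$$

**Lemma 2.2.** *For an admissible system, $T\equiv V^TA^2V=B^TB$ is a Jacobi matrix with eigenvalues in $[\mu,L]$, and $\gamma_i\ge1/L$. With $u\equiv(0,\dots,0,\sqrt{\phi_{m+1}},\dots,\sqrt{\phi_K})^T$,*
$$E_m(g)=u^Tg(T)\,u,\qquad S_m(g)=u^T\operatorname{Diag}(g(T))\,u. \tag{2.5}$$
*Conversely, every Jacobi matrix $T$ with eigenvalues in $[\mu,L]$ arises from an admissible system with $K=n$ and $(\sqrt{\phi_1},\dots,\sqrt{\phi_K})^T=T^{-1}c_1$.*

*Proof.* The sign pattern of $T$ follows from (2.4). The matrix $VV^TA$ is the identity on the invariant subspace $\operatorname{range}(V)$, so $AV=VT$. Hence the eigenvalues of $T$ are eigenvalues of $A$, and $g(A)V=Vg(T)$. Now (2.2) gives (2.5). Moreover $1/\gamma_i\le T_{ii}\le L$.

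For the converse take $A=T$, $x_0=0$ and $b=T^{-1/2}c_1$. The columns of $T^{-1/2}$ are $A$-orthonormal, and the first $i$ of them span the $i$th Krylov space. Thus $V=T^{-1/2}J$ for a diagonal sign matrix $J$ with $J_{11}=1$. Since $V^TA^2V=JTJ$ is a Jacobi matrix, $J=I$. Finally $(\sqrt{\phi_i})_i=V^TAe_0=T^{-1}c_1$. ∎

### 2.3. Direction of the bias

Identity (1.2) is the case of constant weights in the following result.

**Theorem 2.3 (Extension of [12, Theorem 3.7]).** *The inequality $S_m(g)\le E_m(g)$ holds for all admissible systems and all $0\le m<K$ if and only if $g$ is nonincreasing. The reverse inequality always holds if and only if $g$ is nondecreasing.*

*Proof.* See Appendix A. ∎

**Remark 2.4.** Let $P_\tau$ be the spectral projector of $A$ for the eigenvalues at most $\tau$, and let $X\sim\mathcal N(x_m,\Gamma_m)$. Theorem 2.3 says that
$$\mathbb E\|P_\tau(X-x_m)\|_A^2\le\|P_\tau(x_*-x_m)\|_A^2\qquad\text{for every }\tau .$$
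The spectral distribution of the posterior energy therefore stochastically dominates that of the true error. Among the norms in Definition 2.1, only multiples of the $A$-norm are always reproduced.

## 3. Size of the bias

We prove an inequality for tridiagonal matrices (section 3.1), and apply it to operator monotone weights (section 3.2) and to powers of $A$ (section 3.3). Then we treat eigenvectors and linear functionals (section 3.4).

### 3.1. An inequality for tridiagonal matrices

By (2.5), we must compare a function of $T$ with its diagonal. For the inverse, the decay estimates of [5] lead to a factor $O(\sqrt\kappa\log\kappa)$. To obtain the exact constant, we use the standard device of writing the diagonal as an average of unitary conjugates [2], together with
$$\frac1{2\pi}\int_0^{2\pi}\frac{d\varphi}{p\cos^2(\varphi/2)+p'\sin^2(\varphi/2)}=\frac1{\sqrt{pp'}},\qquad p,p'>0. \tag{3.1}$$

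**Lemma 3.1.** *If $T$ is real, symmetric positive definite and tridiagonal, with condition number at most $\kappa$, then*
$$T^{-1}\preceq\sqrt\kappa\,\operatorname{Diag}(T^{-1}).$$

*Proof.* Let $U_\varphi$ be diagonal with elements $\exp(\mathrm ij\varphi)$, and set $T_\varphi\equiv U_\varphi^*TU_\varphi$. Then
$$\operatorname{Diag}(T^{-1})=\frac1{2\pi}\int_0^{2\pi}T_\varphi^{-1}\,d\varphi .$$
For a real vector $u\ne0$ put
$$y\equiv T^{-1}u,\qquad p\equiv y^TTy=u^Ty=u^TT^{-1}u,\qquad p'\equiv y^TT_\pi y.$$
The matrices $T_\pi$ and $T$ have the same eigenvalues, so $0<p'\le\kappa p$. Because $T$ is tridiagonal and $y$ is real, $y^TT_\varphi y$ is an affine function of $\cos\varphi$, namely
$$y^TT_\varphi y=p\cos^2(\varphi/2)+p'\sin^2(\varphi/2).$$
The Cauchy–Schwarz inequality gives $u^TT_\varphi^{-1}u\ge p^2/(y^TT_\varphi y)$. Average over $\varphi$ and apply (3.1):
$$u^T\operatorname{Diag}(T^{-1})\,u\ge p^2/\sqrt{pp'}\ge p/\sqrt\kappa.\qquad∎$$

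### 3.2. Operator monotone weights

We apply Lemma 3.1 to all shifts $T+tI$ and integrate. Such reductions to resolvents are common in the analysis of Lanczos methods, see [7].

**Definition 3.2.** A finite positive function $g$ on $(0,\infty)$ is a *Stieltjes weight* or a *Bernstein weight* if, respectively,
$$g(\lambda)=g_0+\int_{[0,\infty)}\frac{d\sigma(t)}{\lambda+t}\qquad\text{or}\qquad g(\lambda)=g_0+g_1\lambda+\int_{(0,\infty)}\frac{\lambda\,d\sigma(t)}{\lambda+t},$$
with $g_0,g_1\ge0$ and a nonnegative measure $\sigma$. The *arcsine mean* of a continuous function $g$ on $[\mu,L]$ is
$$\langle g\rangle\equiv\frac1{2\pi}\int_0^{2\pi}g(\lambda(\varphi))\,d\varphi,\qquad \lambda(\varphi)\equiv\mu\cos^2(\varphi/2)+L\sin^2(\varphi/2).$$

These weights are exactly the positive operator decreasing and operator increasing functions [14]. They include $\lambda^{s-1}$ for $0\le s\le2$. From (3.1) follows
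$$\Big\langle\frac1{\lambda+t}\Big\rangle=\frac{\eta_t}{\mu+t},\qquad\text{where}\quad \eta_t\equiv\sqrt{\frac{\mu+t}{L+t}}. \tag{3.2}$$

**Theorem 3.3.** *Let $T$ be real, symmetric and tridiagonal with eigenvalues in $[\mu,L]$.*

1. *For a Stieltjes weight, $g(T)\preceq C(g)\operatorname{Diag}(g(T))$ with $C(g)\equiv g(\mu)/\langle g\rangle$.*
2. *For a Bernstein weight, $\operatorname{Diag}(g(T))\preceq C(g)\,g(T)$ with $C(g)\equiv\langle g\rangle/g(\mu)$.*

*In both cases the miscalibration factor satisfies*
$$\tfrac12\,C(g)\le M(g)\le C(g).$$

*Proof.* For $R_t\equiv(T+tI)^{-1}$, Lemma 3.1 gives $\operatorname{Diag}(R_t)\succeq\eta_tR_t$.

*Stieltjes weights.* Integration yields $\operatorname{Diag}(g(T))\succeq\tilde g(T)$, where
$$\tilde g(\lambda)\equiv g_0+\int\frac{\eta_t\,d\sigma(t)}{\lambda+t}.$$
Define a probability measure $\nu$ on $[0,\infty]$ by $d\nu(t)=d\sigma(t)/((\mu+t)g(\mu))$ for finite $t$, with mass $g_0/g(\mu)$ at infinity. Fix $\lambda\ge\mu$. Both $\eta_t$ and $(\mu+t)/(\lambda+t)$ are nondecreasing in $t$, with value one at infinity. Lemma B.3 and (3.2) imply
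$$\frac{\tilde g(\lambda)}{g(\mu)}=\int\eta_t\,\frac{\mu+t}{\lambda+t}\,d\nu\ \ge\ \int\eta_t\,d\nu\int\frac{\mu+t}{\lambda+t}\,d\nu=\frac{\langle g\rangle}{g(\mu)}\cdot\frac{g(\lambda)}{g(\mu)}.$$
Hence $\tilde g(T)\succeq g(T)/C(g)$.

*Bernstein weights.* We show that
$$\operatorname{Diag}(g(T))-g(T)\preceq(\langle g\rangle-g(\mu))\,I. \tag{3.3}$$
Both sides are linear in $g$ and vanish for constants, so two cases remain. For $g(\lambda)=\lambda$ the left side is $(T_\pi-T)/2\preceq\frac12(L-\mu)I$, as required. For $g(\lambda)=\lambda/(\lambda+t)=1-t/(\lambda+t)$ it is
$$t\,(R_t-\operatorname{Diag}(R_t))\preceq t(1-\eta_t)R_t\preceq\frac{t(1-\eta_t)}{\mu+t}\,I,$$
which is the right side of (3.3) by (3.2). Now insert $I\preceq g(T)/g(\mu)$ into (3.3).

*Miscalibration factor.* Combine parts 1 and 2 with (2.5) to bound one of the ratios in Definition 2.1 by $C(g)$. By Theorem 2.3 the other ratio is at most $1\le C(g)$. The lower bounds come from Examples 4.1 and 4.4. ∎

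The weights $1/\lambda$ and $\lambda$ give the two most common cases.

**Corollary 3.4.** *Every admissible system satisfies*
$$\operatorname{trace}(\Gamma_m)\le\|x_*-x_m\|_2^2\le\sqrt\kappa\,\operatorname{trace}(\Gamma_m),$$
$$\|r_m\|_2^2\le\operatorname{trace}(A^2\Gamma_m)\le\tfrac12(\kappa+1)\|r_m\|_2^2 .$$

For the larger test matrix in [12], with $\kappa\approx1.57\cdot10^6$, the Euclidean error exceeds the root mean square radius of the full posterior by a factor below $36$. Norm equivalence only guarantees a factor of about $1253$.

**Remark 3.5.** In practice one computes the rank-$d$ covariance $\widehat\Gamma_m=\sum_{i=m+1}^{m+d}\Delta_i\Delta_i^T$ [12, section 3.4]. Since $\widehat\Gamma_m\preceq\Gamma_m$, no delay $d$ removes the optimism for positive nonincreasing weights. The matrix inequalities hold for all vectors, so they also apply to a truncated $u$. For instance, Lemma 3.1 and the elementwise positivity of $T^{-1}$ give
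$$\operatorname{trace}(\widehat\Gamma_m)\le\|x_{m+d}-x_m\|_2^2\le\sqrt\kappa\,\operatorname{trace}(\widehat\Gamma_m).$$

### 3.3. Powers of the matrix

The bound (2.3) has the correct order only for $s>1/2$. For weaker norms the order of the miscalibration stops growing.

**Theorem 3.6.** *For $\kappa\ge2$ and every real $s$, up to positive constants that depend only on $s$,*
$$M(\lambda^{s-1})\asymp\begin{cases}\sqrt\kappa,& s<1/2,\\ \sqrt\kappa/\log\kappa,& s=1/2,\\ \kappa^{|1-s|},& s>1/2.\end{cases}$$

*Proof.* For $0\le s\le2$ apply Theorem 3.3 to $g(\lambda)=\lambda^{s-1}$. We have
$$\frac{\langle g\rangle}{g(\mu)}=\frac2\pi\int_0^{\pi/2}\big(1+(\kappa-1)\sin^2\varphi\big)^{s-1}d\varphi\asymp\kappa^{-1/2}+\kappa^{s-1}\int_{\kappa^{-1/2}}^1x^{2s-2}\,dx .$$
This has order $\kappa^{-1/2}$, $\kappa^{-1/2}\log\kappa$ and $\kappa^{s-1}$ in the three cases.

For $s>2$ combine (2.3) with Example 4.2.

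For $s<0$ the weight is no longer operator monotone. The upper bound follows from (2.5), Theorem 2.3 and Lemma A.1, and the lower bound from Example 4.4. ∎

### 3.4. Eigenvectors and linear functionals

For $w=\sum_{i>m}A\Delta_i/\phi_i$ one has $(w^Te_m)^2=(K-m)\,w^T\Gamma_mw$. This is the phenomenon behind the $Z$-statistic in [13], and it rules out a dimension-free bound for arbitrary functionals. Along eigenvectors, however, the solution always lies within $\sqrt{2\kappa}$ posterior standard deviations of the mean.

**Theorem 3.7.** *If the system is admissible and $Az=\lambda z$ with $z\neq0$, then*
$$\big(z^T(x_*-x_m)\big)^2\le\frac{2L}\lambda\,z^T\Gamma_mz,\qquad0\le m<K.$$
*For $\mu\le\lambda<L$, the factor cannot be replaced by any number below $2L/\lambda-1$.*

*Proof.* Set $\rho\equiv\lambda/L$, $\xi_i\equiv z^Te_i$ and $a_i\equiv z^T\Delta_i=\xi_{i-1}-\xi_i$, so that $z^T\Gamma_mz=\sum_{i>m}a_i^2$. From (2.1) follows
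$$a_{i+1}=\gamma_{i+1}\lambda\xi_i+(\gamma_{i+1}\delta_i/\gamma_i)\,a_i,\qquad 1\le i<K.$$
Since $\gamma_{i+1}\ge1/L$,
$$\xi_i>0\ \text{ and }\ a_i\ge0\quad\Longrightarrow\quad a_{i+1}\ge\rho\,\xi_i. \tag{3.4}$$

We may assume $\xi_m>0$. Let $j>m$ be the first index with $\xi_j\le0$, which exists because $\xi_K=0$. Let $p$ maximize $\xi_i$ over $m\le i<j$. Then $a_{p+1}\ge0$, and induction with (3.4) gives $a_i\ge\rho\,\xi_{i-1}$ for $p+2\le i\le j$. For these $i$, with $\xi^+\equiv\max\{\xi,0\}$,
$$(\xi_{i-1}^+)^2-(\xi_i^+)^2\le(2/\rho-1)\,a_i^2 .$$
Indeed, the left side equals $a_i(2\xi_{i-1}-a_i)$ if $i<j$, and it is at most $a_j^2$ if $i=j$. Summation and the Cauchy–Schwarz inequality give
$$\xi_m\le\xi_p\le a_{p+1}+\xi_{p+1}^+\le a_{p+1}+\Big((2/\rho-1)\sum_{i=p+2}^ja_i^2\Big)^{1/2}\le\Big(\frac2\rho\sum_{i>m}a_i^2\Big)^{1/2}.$$
The last claim follows from Example 4.3. ∎

Summing over an eigenbasis gives $E_m(g)\le2\kappa\,S_m(g)$ for every $g\ge0$. For random solutions, the bound extends in mean square to every fixed linear functional. We set $e_m=0$ and $\Gamma_m=0$ for $m\ge K$.

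**Corollary 3.8.** *Let $A$ have eigenvalues in $[\mu,L]$, and let $x_*\sim\mathcal N(x_0,\Sigma)$ with $\Sigma A=A\Sigma$, for instance $\Sigma=A^{-1}$. For all fixed $w\in\mathbb R^n$ and $m\ge0$,*
$$\mathbb E\big(w^T(x_*-x_m)\big)^2\le2\kappa\;\mathbb E\big[w^T\Gamma_mw\big].$$

*Proof.* The expectations are finite because $\operatorname{trace}(A\Gamma_m)=\|e_m\|_A^2\le\|e_0\|_A^2$. Let $z_1,\dots,z_n$ be a common orthonormal eigenbasis of $A$ and $\Sigma$. Each reflection $I-2z_kz_k^T$ commutes with $A$ and preserves the distribution of $e_0$, and reflecting $e_0$ reflects every step $\Delta_i$. Hence $\mathbb E[e_me_m^T]$ and $\mathbb E[\Gamma_m]$ commute with all these reflections and are diagonal in this basis. Theorem 3.7 compares their diagonal elements. ∎

## 4. Examples

We establish the lower bounds with matrices of small dimension (section 4.1) and of large dimension (section 4.2), and then extend them to other priors (section 4.3). When only a Jacobi matrix is specified, the system is the one from Lemma 2.2.

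### 4.1. Matrices with small dimension

**Example 4.1 (Bernstein weights).** Let $T$ be the $2\times2$ matrix with eigenvectors $(1,1)^T$ and $(1,-1)^T$ for the eigenvalues $\mu$ and $L$. With $u=T^{-1}c_1$,
$$E_0(g)=\tfrac12\big(g(\mu)\mu^{-2}+g(L)L^{-2}\big),\qquad S_0(g)=\tfrac14\big(g(\mu)+g(L)\big)\big(\mu^{-2}+L^{-2}\big).$$
Therefore
$$S_0(g)-E_0(g)=\tfrac14\big(g(L)-g(\mu)\big)\big(\mu^{-2}-L^{-2}\big). \tag{4.1}$$
For a Bernstein weight, $g$ is nondecreasing and $g(\lambda)/\lambda$ is nonincreasing. Thus $y\equiv g(L)/g(\mu)$ satisfies $C(g)\le y\le\kappa$, and
$$\frac{S_0(g)}{E_0(g)}=\frac{(1+y)(\kappa^2+1)}{2(\kappa^2+y)}\ge\frac y2\ge\frac{C(g)}2 .$$

**Example 4.2 (Large powers).** Let $g(\lambda)=\lambda^\theta$ with $\theta>1$, let $k\equiv\lceil\theta\rceil$, and set $\beta\equiv\kappa/(4(k+1)^2)$. We show that $M(g)\ge\beta^\theta/(1+16^{k-1})$. Since $M(g)\ge1$, we may assume $\beta\ge1$.

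Let $N$ be the lower shift of order $k+1$, and define
$$B\equiv\operatorname{diag}(1,\dots,1,\sqrt\beta)\,(I-N),\qquad T\equiv B^TB.$$
From $\|B\|_2\le2\sqrt\beta$ and $\|B^{-1}\|_2\le k+1$ follows that a multiple of $T$ has its eigenvalues in $[\mu,L]$. This scaling does not change $S_0(g)/E_0(g)$.

The vector $u=T^{-1}c_1$ consists of ones, so Jensen's inequality gives $S_0(g)\ge(T^\theta)_{k+1,k+1}\ge\beta^\theta$. The vector $T^{k-1}c_1$ involves only the first $k-1$ columns of $T$, whose one-norms are at most $4$. With $\lambda^{\theta-2}\le\lambda^{-1}+\lambda^{2k-2}$ this implies
$$E_0(g)=c_1^TT^{\theta-2}c_1\le c_1^TT^{-1}c_1+\|T^{k-1}c_1\|_2^2\le1+16^{k-1}.$$

### 4.2. Matrices with large dimension

**Example 4.3 (A weakly excited eigenvector).** Let $\mu\le\lambda<L'<L$ and $A=\operatorname{diag}(\lambda,A')$, where $A'$ is diagonal of order $k$ with distinct eigenvalues in $[L',L]$. Take $r_0=(\varepsilon,1,\dots,1)^T$ and $z=c_1$, and use the notation from the proof of Theorem 3.7.

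The ratio $\xi_i/\xi_0$ is the value at $\lambda$ of the $i$th CG residual polynomial. For $i\le k$ and $\varepsilon\to0$, this polynomial converges to the one for $A'$, whose roots lie in $[L',L]$. Letting also $L'\to L$ gives $\xi_i/\xi_0\to(1-\rho)^i$ for $i\le k$, while $\xi_{k+1}=0$. Hence
$$\frac{z^T\Gamma_0z}{(z^Te_0)^2}\to\rho^2\sum_{i=0}^{k-1}(1-\rho)^{2i}+(1-\rho)^{2k}.$$
As $k\to\infty$ the right side tends to $(2L/\lambda-1)^{-1}$.

**Example 4.4 (Toeplitz matrices).** Let $T_n$ be the Jacobi matrix of order $n=2m$ with diagonal elements $(L+\mu)/2$ and off-diagonal elements $-(L-\mu)/4$. Its eigenvalues lie in $[\mu,L]$. We claim that for continuous $g$, as $m\to\infty$,
$$\frac{S_m(g)}{\|e_m\|_A^2}\to\langle g\rangle,\qquad\frac{E_m(g)}{\|e_m\|_A^2}\to\sqrt{\mu L}\,\Big\langle\frac g\lambda\Big\rangle. \tag{4.2}$$
Thus the posterior spreads its energy according to the arcsine law, while the true error carries the additional density $\sqrt{\mu L}/\lambda$.

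*Proof of (4.2).* With $q\equiv(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the $j$th element of $T_n^{-1}c_1$ is proportional to $q^j-q^{2n+2-j}$. Shift all indices by $m$. The normalized vector $u$ from (2.5) then converges in $\ell^2(\mathbb Z)$ to the vector with elements $\sqrt{1-q^2}\,q^{j-1}$ for $j\ge1$ and zeros elsewhere. The Fourier transform of this limit has squared modulus
$$\frac{1-q^2}{1-2q\cos\varphi+q^2}=\frac{\sqrt{\mu L}}{\lambda(\varphi)}.$$
The shifted matrices $T_n$, padded with $\mu I$, converge strongly to the bi-infinite Toeplitz operator $T_\infty$ with symbol $\lambda(\varphi)$. By polynomial approximation $g(T_n)\to g(T_\infty)$ strongly. All diagonal elements of $g(T_\infty)$ equal $\langle g\rangle$. Now (4.2) follows from (2.5) and Parseval's identity.

*Stieltjes weights.* For $t>0$, partial fractions and (3.2) give
$$\sqrt{\mu L}\,\Big\langle\frac1{\lambda(\lambda+t)}\Big\rangle=\frac1t\bigg(1-\sqrt{\frac{\mu L}{(\mu+t)(L+t)}}\bigg)\ge\frac1t\bigg(1-\sqrt{\frac\mu{\mu+t}}\bigg)\ge\frac1{2(\mu+t)}.$$
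The resulting bound extends to $t=0$ by continuity, and $\sqrt{\mu L}\,\langle1/\lambda\rangle=1$. Hence every Stieltjes weight satisfies
$$\sqrt{\mu L}\,\langle g/\lambda\rangle\ge g(\mu)/2, \tag{4.3}$$
and (4.2) implies $M(g)\ge C(g)/2$.

*Negative powers.* The moments $\langle\lambda^{-\theta}\rangle$ are log-convex in $\theta$, and $\langle\lambda^{-2}\rangle$ is obtained by differentiating (3.2). Thus for $\theta\ge1$,
$$M(\lambda^{-\theta})\ge\sqrt{\mu L}\,\frac{\langle\lambda^{-\theta-1}\rangle}{\langle\lambda^{-\theta}\rangle}\ge\sqrt{\mu L}\,\frac{\langle\lambda^{-2}\rangle}{\langle\lambda^{-1}\rangle}=\frac{\kappa+1}{2\sqrt\kappa}.$$

The same factor occurs for a standard class of random matrices, in every iteration.

**Example 4.5 (Wishart matrices).** Consider the systems in Lemma B.5, whose condition numbers converge to $\kappa=(1+\sqrt\omega)^2/(1-\sqrt\omega)^2$. For every fixed $m$, as $n\to\infty$,
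$$\frac{\|x_*-x_m\|_2^2}{\operatorname{trace}(\Gamma_m)}\to\frac{1+\omega}{1-\omega}=\frac{\kappa+1}{2\sqrt\kappa}\qquad\text{in probability.}$$

To see this, put $\epsilon_i\equiv\|e_i\|_A^2$, so that $\phi_i=\epsilon_{i-1}-\epsilon_i$. Lemma B.4 and (2.2) give
$$\|e_m\|_2^2-\frac{1+\omega}{1-\omega}\operatorname{trace}(\Gamma_m)=\frac2{1-\omega}\sum_{i>m}\|\tilde v_i\|_2^2\,(\epsilon_i-\omega\,\epsilon_{i-1}).$$
Here $\|\tilde v_i\|_2^2\le1/\lambda_{\min}(A)$, so each summand tends to zero by Lemma B.5. With probability tending to one, Lemmas B.4 and B.5 bound the summands by a fixed decaying geometric sequence. Hence the sum tends to zero, while $\operatorname{trace}(\Gamma_m)\ge\epsilon_m/\lambda_{\max}(A)$ stays away from zero.

### 4.3. Other priors

One might hope to repair the bias with a different prior. This is impossible as long as the means remain the CG iterates, even if the prior may depend on $x_*$.

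**Theorem 4.6.** *For every Stieltjes weight $g$ and $\varepsilon>0$ there are an admissible system and an $m<K$ with the following property. If BayesCG under a prior $\mathcal N(x_0,\Sigma_0)$ reproduces all CG iterates, then its posterior covariance $\Sigma_m$ satisfies*
$$\frac{\|e_m\|_{Ag(A)}^2}{\operatorname{trace}(Ag(A)\Sigma_m)}\ \ge\ \Big(\frac{C(g)}2-\varepsilon\Big)\,\frac{\|e_m\|_A^2}{\operatorname{trace}(A\Sigma_m)}.$$

*Proof.* Take the system from Example 4.4, for which $K=n$.

*Form of the prior.* BayesCG [12, Algorithm 2.1] generates its search directions from the residuals by the same recursion as CG. Equal iterates therefore imply equal search directions. The $i$th BayesCG step is then a positive multiple of $\Sigma_0Av_i$, so $\Sigma_0A\tilde v_i=\psi_i\tilde v_i$ with $\psi_i>0$. Since $AVV^T=I$, we obtain $\Sigma_0=\sum_i\psi_i\tilde v_i\tilde v_i^T$. This is a general Krylov prior, and so
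$$\frac{\operatorname{trace}(Ag(A)\Sigma_m)}{\operatorname{trace}(A\Sigma_m)}=\frac{\sum_{i>m}\psi_i\,g(T_n)_{ii}}{\sum_{i>m}\psi_i}\le\max_ig(T_n)_{ii}.$$

*Diagonal elements.* We have
$$\big((T_n+tI)^{-1}\big)_{ii}=\max_{y\in\mathbb R^n}\big(2y_i-y^T(T_n+tI)y\big).$$
Since $T_n$ is a principal submatrix of $T_\infty$, this is at most the corresponding maximum over $\ell^2(\mathbb Z)$, which equals $\langle1/(\lambda+t)\rangle$. Integration gives $g(T_n)_{ii}\le\langle g\rangle$. The claim follows from (4.2) and (4.3) for sufficiently large $m$, independently of $\Sigma_0$. ∎

Consequently, among all priors that reproduce the CG iterates and satisfy (1.2), the Krylov prior minimizes the worst-case miscalibration to within a factor of two. It does so for all Stieltjes weights simultaneously.

## 5. Conclusion

Krylov posteriors carry the correct total energy but place it too high in the spectrum. They understate the squared Euclidean error by at most $\sqrt\kappa$, and by more than half this factor for large Wishart matrices. Scaling the full covariance by $\sqrt\kappa$ makes it conservative in the Euclidean norm, and scaling it by $2\kappa$ makes it conservative along every eigenvector. Neither a longer delay nor another prior with CG means removes the mismatch between the norms.

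**Future work.** The factor of two between the bounds on $M(g)$ in Theorem 3.3 remains open, as does the behavior of the bounds in finite precision.

## Appendix A. Proofs for Theorems 2.3 and 3.6

*Proof of Theorem 2.3.* Since $E_m$ and $S_m$ are linear in $g$, it suffices to prove the first statement. Necessity follows from (4.1), applied to arbitrary subintervals of $[\mu,L]$. For sufficiency let $g$ be nonincreasing. We proceed in three steps.

*Cross terms.* From (2.2) and $Ae_i=r_i$ follows
$$E_m(g)-S_m(g)=2\sum_{i=m+1}^{K-1}r_i^Tg(A)\Delta_i .$$
With $h(\lambda)\equiv g(\lambda)/\lambda$ we have $Q^Tg(A)V=Q^TAVh(T)=Bh(T)$. The $i$th summand is therefore a positive multiple of $(Bh(T))_{i+1,i}$. We show that this element is nonnegative.

*Eigenvalue derivatives.* Let $B(t)$ be obtained from $B$ by multiplying the element $(i+1,i)$ by $t>0$. The eigenvalues $\lambda_1(t)<\dots<\lambda_K(t)$ of the Jacobi matrix $B(t)^TB(t)$ are simple, hence differentiable. If $y_k$ are the unit eigenvectors of $T$, then at $t=1$,
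$$\lambda_k'=2B_{i+1,i}\,(By_k)_{i+1}\,(y_k)_i .$$
Put $\sigma_j\equiv\sum_{k>j}\lambda_k'/\lambda_k$. The determinant of $B(t)$ does not depend on $t$, so $\sigma_0=0$. Summation by parts gives
$$2B_{i+1,i}\,(Bh(T))_{i+1,i}=\sum_{k=1}^Kg(\lambda_k)\frac{\lambda_k'}{\lambda_k}=\sum_{j=1}^{K-1}\big(g(\lambda_{j+1})-g(\lambda_j)\big)\,\sigma_j .$$
Since $B_{i+1,i}<0$ and $g$ is nonincreasing, it remains to prove that $\sigma_j\ge0$.

*Total nonnegativity.* The elementwise absolute value $|B(t)|$ arises from $B(t)$ by sign changes of rows and columns, so it has the same singular values. In a nonzero term of any of its minors, row $p$ is paired with column $p$ or $p-1$. Such a pairing preserves order. Hence every minor is the product of the diagonal elements of its submatrix, and is nonnegative and nondecreasing in $t$.

The spectral norm of an elementwise nonnegative matrix is nondecreasing in its elements. By Lemma B.2, the product $\lambda_{j+1}(t)\cdots\lambda_K(t)$ is therefore nondecreasing in $t$. Its logarithmic derivative at $t=1$ is $\sigma_j$. ∎

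The next lemma supplies the upper bound in Theorem 3.6 for $s<0$.

**Lemma A.1.** *For each $\theta>1$ there is a constant $C_\theta$ such that every Jacobi matrix with eigenvalues in $[\mu,L]$ satisfies*
$$T^{-\theta}\preceq C_\theta\sqrt\kappa\,\operatorname{Diag}(T^{-\theta}).$$

*Proof.* Scale so that $\mu=1$ and $L=\kappa$. Define
$$G\equiv T^{-1}\preceq I,\qquad\rho_{ij}\equiv\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}},\qquad\tau_i\equiv\frac{(G^2)_{ii}}{G_{ii}}=\sum_k\rho_{ik}^2G_{kk},\qquad h_i\equiv(G^\theta)_{ii}.$$
By Lemma B.1 there are numbers $t_1<t_2<\cdots$ with $\rho_{ij}=\exp(-|t_i-t_j|)$. Partition the indices into the intervals $I_p\equiv\{i:p\le t_i<p+1\}$, $p\in\mathbb Z$, and let $n_p\equiv|I_p|$.

*Length of the intervals.* Let $G_p$ be the principal submatrix of $G$ on a nonempty $I_p$. Its inverse is a Schur complement of $T$, which differs from the corresponding principal submatrix of $T$ only in the first and last diagonal elements. Thus $G_p^{-1}$ is tridiagonal, with eigenvalues in $[1/\operatorname{trace}(G_p),\kappa]$.

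Apply Lemma 3.1 to $G_p^{-1}$ and the vector with elements $G_{ii}^{-1/2}$. Since $\rho_{ij}\ge1/\mathrm e$ on $I_p$,
$$n_p^2/\mathrm e\le n_p\sqrt{\kappa\operatorname{trace}(G_p)}.$$
Consequently
$$\tau_i\ge\mathrm e^{-2}\operatorname{trace}(G_p)\ge\frac{n_p^2}{\mathrm e^4\kappa},\qquad i\in I_p. \tag{A.1}$$

*Elements of $G^\theta$.* Let $\nu_i$ be the spectral measure of $G$ for the vector $c_i$. Jensen's inequality for the probability measure $x\,d\nu_i(x)/G_{ii}$ gives
$$h_i\ge(G^{\theta+1})_{ii}\ge G_{ii}\,\tau_i^\theta. \tag{A.2}$$
For $\alpha>0$, the matrix $G^\alpha$ equals $\int_0^\infty t^{\alpha-1}\exp(-tT)\,dt$ up to a positive factor that depends only on $\alpha$. The integrand is elementwise nonnegative by Lemma B.1.

Let $\eta\equiv1/(2\theta)$, and define $\theta'>\theta$ by $\theta=\eta+(1-\eta)\theta'$. Hölder's inequality gives a constant $C_\theta'$ with
$$0\le(G^\theta)_{ij}\le C_\theta'\,(G_{ij})^\eta\,\big((G^{\theta'})_{ij}\big)^{1-\eta}.$$
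From $0\preceq G^{\theta'}\preceq G^\theta$ follows $(G^{\theta'})_{ij}\le\sqrt{h_ih_j}$. From (A.2) follows $G_{ij}\le\rho_{ij}\sqrt{h_ih_j}\,(\tau_i\tau_j)^{-\theta/2}$. Hence
$$(G^\theta)_{ij}\le C_\theta'\,\rho_{ij}^\eta\,(\tau_i\tau_j)^{-1/4}\sqrt{h_ih_j}. \tag{A.3}$$

*Summation.* For a vector $u$ put $Y_p\equiv\sum_{i\in I_p}\tau_i^{-1/4}\sqrt{h_i}\,|u_i|$. The Cauchy–Schwarz inequality and (A.1) give
$$Y_p^2\le\mathrm e^2\sqrt\kappa\sum_{i\in I_p}h_iu_i^2 .$$
For $i\in I_p$ and $j\in I_{p'}$ we have $|t_i-t_j|\ge|p-p'|-1$. With (A.3) and $2Y_pY_{p'}\le Y_p^2+Y_{p'}^2$,
$$u^TG^\theta u\le C_\theta'\,\mathrm e^\eta\sum_{p,p'}\mathrm e^{-\eta|p-p'|}Y_pY_{p'}\le C_\theta'\,\mathrm e^{2+\eta}\coth(\eta/2)\,\sqrt\kappa\,\sum_ih_iu_i^2.\qquad∎$$

## Appendix B. Auxiliary results

**Lemma B.1 (see [8, Chapter II]).** *A Jacobi matrix $T$ has simple eigenvalues. Its inverse $G$ is elementwise positive and satisfies $G_{ik}G_{jj}=G_{ij}G_{jk}$ for $i\le j\le k$. Since $\|T\|_2I-T$ is elementwise nonnegative, so is $\exp(-tT)$ for $t\ge0$.*

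**Lemma B.2 (Compound matrices, see [11]).** *The matrix of all $k\times k$ minors of a square matrix $B$ has spectral norm equal to the product of the $k$ largest singular values of $B$.*

**Lemma B.3 (Chebyshev's integral inequality).** *If $\nu$ is a probability measure on $[0,\infty]$ and $f_1,f_2$ are bounded and nondecreasing, then $\int f_1f_2\,d\nu\ge\int f_1\,d\nu\int f_2\,d\nu$.*

**Lemma B.4 ([10, Theorem 6:3], and the standard CG convergence bound).** *For $1\le i\le K$,*
$$\|e_{i-1}\|_2^2-\|e_i\|_2^2=\|\tilde v_i\|_2^2\,\big(\|e_{i-1}\|_A^2+\|e_i\|_A^2\big).$$
*If $A$ has condition number at most $\kappa$, then $\|e_i\|_A\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^i\|e_0\|_A$.*

**Lemma B.5 ([1], [6, Theorem 3.2 and Corollary 3.2.1]).** *Let $0<\omega<1$ and $N=\lfloor n/\omega\rfloor$. Let $A=XX^T/N$, where $X\in\mathbb R^{n\times N}$ has independent standard Gaussian elements. Let $x_0=0$, and let $b$ be a unit vector independent of $X$. As $n\to\infty$, the extreme eigenvalues of $A$ converge in probability to $(1\pm\sqrt\omega)^2$, and $\|e_i\|_A^2\to\omega^i/(1-\omega)$ in probability for every fixed $i$.*
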